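# Nonnegative Forecast Reconciliation at Any Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecasts stored in several linked tables can be reconciled by weighted least squares in closed form, provided the answer happens to be nonnegative. In this paper we determine how reliably that happens, for every graph of links and every choice of importance weights. Suppose each base forecast is within relative error $\varepsilon$ of true demand and is weighted by the importance of its table divided by its own value. We prove that the worst-case share of demand receiving a negative forecast follows one of four laws as $\varepsilon\to0$:
$$0,\qquad \exp(-\varepsilon^{-1+o(1)}),\qquad \varepsilon^{p^*+o(1)},\qquad \Theta(\varepsilon^2).$$
The law and the exponent $p^*\in(2,\infty)$ are determined by a matrix with one row per link. For overlapping hierarchies with total weights $c_1,\dots,c_m$ above a finest table of weight $c_0$, a guarantee independent of the number of forecasts exists if and only if $\sum_h c_h/(c_0+2c_h)<1$. With three or more tables, weighting by any other power of the forecast admits no such guarantee.

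## 1 Introduction

A large retailer forecasts the same demand many times: by item and week, by product group and day, by region and month. These forecasts must agree before anyone can plan with them, and none of them can be negative. Given base forecasts $\hat y>0$, a constraint matrix $A$ and diagonal weights $W$, the standard remedy is to solve
$$\min_y\ \|y-\hat y\|_W^2\quad\text{s.t.}\quad Ay=0,\quad y\ge0. \tag{1}$$
We write $y^+$ for the solution of Eq. (1), and $y^*$ for the least squares solution obtained by dropping $y\ge0$.

The difference matters at scale. Wang, Johnson, Klee and Malloy [17] reconciled more than four billion forecasts. Computing $y^*$ took them 17 minutes, while enforcing nonnegativity with Dykstra's algorithm took 489. They asked when $y^*$ is already nonnegative. They proved that it is for weights $1/\hat y_n$ when the rows of $A$ have disjoint supports, and in two limiting weightings of a single tree. For overlapping constraints they gave a counterexample, yet reported that $y^*$ was often nonnegative in practice.

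The forecasts in that counterexample disagree by a factor of six. The practical question is whether *accurate* forecasts can be reconciled to negative values, and whether the accuracy needed to prevent this grows with the size of the problem. The general tool available is that projection does not increase total squared error [10, 15]. For relative errors $\varepsilon$ it confines negative forecasts to an $O(\varepsilon^2)$ share of demand, which can still be a very large number of items.

In this paper we find the true order of this share for constraints generated from tabular datasets, as in [17]. We make the following contributions:

1. We prove that every graph of linked tables, with any importance weights, falls into one of four regimes, with matching upper and lower bounds. The same laws govern the distance from $y^*$ to $y^+$. See Theorem 2.1.
2. In the first regime we give a nonnegativity certificate that takes one pass over the base forecasts. The five-table system of [17] is in this regime. See Section 3.1.
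3. We find the exact threshold for any number of overlapping hierarchies of any depth, and apply it to cross-temporal reconciliation. See Sections 3.2 and 3.3.
4. We show that ordinary least squares and percentage-error weights can give negative forecasts to nearly half of all demand, however small $\varepsilon$ is. See Section 4.1.

Section 2 sets up the problem and states the main theorem. Section 3 applies it, Section 4 discusses other weights and the limits of the results, and Section 5 reviews related work. Proofs are in the appendices.

## 2 Formulation and Main Result

### 2.1 Linked Tables

Let $\Gamma$ be a connected simple graph with $J\ge2$ vertices, called *tables*, and a set $E$ of arbitrarily oriented edges, called *links*. Table $j$ has an importance weight $c_j>0$.

A *system* on $\Gamma$ gives each table $j$ a finite nonempty set $\mathcal I_j$ of items. Each link $e=(j,j')$ assigns a *key* $\kappa_e(n)$ to every item of $\mathcal I_j\cup\mathcal I_{j'}$, and each key occurs in both tables. The matrix $A$ has one row for each link and key:
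$$\sum_{n\in\mathcal I_j:\ \kappa_e(n)=k}y_n-\sum_{n\in\mathcal I_{j'}:\ \kappa_e(n)=k}y_n=0 .$$
This is the group-by construction of [17, Section 3.2], in which a key is a tuple of shared labels. Links implied by the others can be deleted first. A vector is *coherent* if $Ay=0$. A coherent vector has the same sum, $\operatorname{tot}(y)$, on every table.

For $0<\varepsilon\le1/2$, an *$\varepsilon$-instance* consists of:

- a system on $\Gamma$, of any size;
- a coherent true demand $\mu>0$, normalized so that $\operatorname{tot}(\mu)=1$;
- base forecasts with $|\hat y_n/\mu_n-1|\le\varepsilon$ for every item $n$.

We use the *share weights* $W_{nn}=c_j/\hat y_n$ for $n\in\mathcal I_j$. These include the reciprocal, top-heavy and bottom-heavy weightings of [17]. Taking suprema over all $\varepsilon$-instances, define
$$F(\varepsilon)=\sup\sum_{n:\,y^*_n<0}\mu_n,\qquad F_0(\varepsilon)=\sup\sum_{n:\,y^+_n=0}\mu_n,\qquad F_1(\varepsilon)=\sup\|y^+-y^*\|_W^2 .$$
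They measure the demand that least squares makes negative, the demand that Eq. (1) sets to zero, and the error made by ignoring nonnegativity.

### 2.2 Two Small Matrices

Let $B$ be the $E\times J$ incidence matrix, with $B_{ej}=1$ and $B_{ej'}=-1$ for $e=(j,j')$. Put
$$G=B\operatorname{diag}(1/c_j)B^\top .$$
Let $H$ be its comparison matrix: $H_{ee}=G_{ee}$, and $H_{ef}=-|G_{ef}|$ for $e\ne f$. Then
$$u^\top Hu=\sum_j\frac1{c_j}\Big[2\sum_{e\ni j}u_e^2-\Big(\sum_{e\ni j}u_e\Big)^2\Big]. \tag{2}$$
Let $\sigma$ be the least eigenvalue of $H$. Since $\Gamma$ is connected, $H$ is irreducible. By the Perron–Frobenius theorem, $\sigma$ is simple and has a unit eigenvector $d>0$.

Write $x^{\langle s\rangle}=\operatorname{sgn}(x)|x|^s$. For $p\ge2$, call $G$ *$p$-stable* if there is a positive vector $a\in\mathbb R^E$ such that
$$\Phi_{p,a}(u):=\sum_e a_e\,(Gu)_e\,u_e^{\langle p-1\rangle}>0\qquad\text{for all }u\ne0. \tag{3}$$
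If $\Gamma$ is a tree, then $B$ has full row rank and $G$ is positive definite. By continuity on the unit sphere, $G$ is then $p$-stable for $p$ near 2. We define
$$p^*=\sup\{p:\ G\text{ is }p\text{-stable}\}\in(2,\infty].$$
Neither $\sigma$ nor $p^*$ depends on the items, the keys or the forecasts.

### 2.3 The Four Regimes

**Theorem 2.1.** *Fix $\Gamma$ and $c$. The following hold as $\varepsilon\to0$, with constants depending only on $\Gamma$ and $c$.*

*(a) If $\Gamma$ is a tree and $\sigma>0$, then $F(\varepsilon)=0$ for all sufficiently small $\varepsilon$.*

*(b) If $\Gamma$ is a tree and $\sigma=0$, then*
$$\exp\!\big(-C\varepsilon^{-1}\log^2(1/\varepsilon)\big)\le F(\varepsilon)\le\exp\!\big(-1/(C\varepsilon)\big).$$

*(c) If $\Gamma$ is a tree and $\sigma<0$, then $2<p^*<\infty$ and $F(\varepsilon)=\varepsilon^{p^*+o(1)}$.*

*(d) If $\Gamma$ contains a cycle, then $F(\varepsilon)=\Theta(\varepsilon^2)$.*

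*The same four statements hold for $F_0$ and for $F_1$.*

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

The main step is the lower bound in (c). When Eq. (3) fails, convex duality supplies patterns of Lagrange multipliers that amplify errors. We repeat these patterns on a geometric sequence of scales, and use Pólya's theorem on positive polynomials to give every copy a positive demand. The resulting instance has $O(\log(1/\varepsilon))$ items, and only a bounded number of its base forecasts contain any error.

In regime (c), reconciliation therefore turns uniformly small errors into heavy-tailed ones. The bound $\sum_n\mu_n|y_n^*/\mu_n-1|^p=O(\varepsilon^p)$ holds uniformly over instances for $2\le p<p^*$ (Lemma A.2), and it fails for $p>p^*$.

The theorem can also be read in terms of scale. Let $\varepsilon^*(R)$ be the supremum of those $\varepsilon$ for which $y^*\ge0$ in every $\varepsilon$-instance with $\min_n\mu_n\ge1/R$. Thus $R$ bounds the ratio of total demand to the demand for the smallest item.

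**Corollary 2.2.** *As $R\to\infty$, the tolerance $\varepsilon^*(R)$ has the following order.*

| Regime | (a) | (b) | (c) | (d) |
|---|---|---|---|---|
| $\varepsilon^*(R)$ | $\Theta(1)$ | $(\log R)^{-1+o(1)}$ | $R^{-1/p^*+o(1)}$ | $\Theta(R^{-1/2})$ |

## 3 Applications

### 3.1 A One-Pass Certificate

In regime (a), nonnegativity can be certified without knowing $\mu$. For a row of $A$, let $Y$ and $Y'$ be the sums of the base forecasts on its two sides. Let $\delta$ be the maximum of $|Y-Y'|/(Y+Y')$ over all rows. In an $\varepsilon$-instance, $\delta\le\varepsilon$.

**Theorem 3.1.** *Suppose $\sigma>0$, and put $\Lambda=2\max_j c_j^{-1}\sum_{e\ni j}(H^{-1}\mathbf 1)_e$. If $\hat y>0$ and $\Lambda\delta<1$, then*
$$\max_n\Big|\frac{y_n^*}{\hat y_n}-1\Big|\le\frac{\Lambda\delta}{1-\Lambda\delta}.$$
*In particular, $y^+=y^*>0$ whenever $\delta<1/(2\Lambda)$.*

If $\Gamma$ is a path, Eq. (2) becomes
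$$\frac{u_1^2}{c_1}+\sum_{j=2}^{J-1}\frac{(u_{j-1}-u_j)^2}{c_j}+\frac{u_{J-1}^2}{c_J},$$
so $\sigma>0$ for all weights. The four aggregations listed in [17, Section 3.1] join five tables in a path: weekly SKU, daily product group, daily sort type, monthly sort type, monthly product family.

With weights $1/\hat y_n$ on this path, $H^{-1}\mathbf 1=(2,3,3,2)$ and $\Lambda=12$. If the two sides of every constraint are within 8% of each other, then $\delta<1/24$ and the closed form solves Eq. (1) exactly. This holds for any number of SKUs. (The experiment in [17] uses different weights; see Section 4.1.)

### 3.2 Overlapping Hierarchies

Consider a finest table of weight $c_0$, whose items we call *cells*, and $m$ hierarchies above it. Hierarchy $h$ is a sequence of partitions of the cells, each at least as coarse as the one before. Each partition is a table whose items are its blocks, and level $i$ has weight $c_{h,i}$. Put
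$$c_h=\sum_i c_{h,i},\qquad \Psi=\sum_{h=1}^m\frac{c_h}{c_0+2c_h}.$$
Here the suprema defining $F$, $F_0$ and $F_1$ range over all such partitions.

**Theorem 3.2.** *The conclusions of Theorem 2.1(a), (b) and (c) hold when $\Psi<1$, $\Psi=1$ and $\Psi>1$, respectively. The exponent $p^*$ is that of the star with center weight $c_0$ and leaf weights $c_1,\dots,c_m$, for which*
$$\Phi_{p,a}(u)=\sum_h\frac{a_h|u_h|^p}{c_h}+\frac1{c_0}\Big(\sum_hu_h\Big)\Big(\sum_ha_hu_h^{\langle p-1\rangle}\Big). \tag{4}$$

The proof is in Appendix C. Depth matters only through the total weight of each hierarchy. Two hierarchies always have $\Psi<1$. With weights $1/\hat y_n$ and one level per hierarchy, $\Psi=m/3$. Three groupings are therefore exactly critical, and four or more give a power law.

Eq. (4) yields explicit bounds. Suppose $c_h\ge\chi c_0$ for all $h$, and sum Eq. (4) over the $m$ rearrangements of $(1,-t,\dots,-t)$, where $t>0$. The sum is nonpositive for every $a$ if
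$$1+(m-1)t^p\le\chi\,\big((m-1)t-1\big)\big(1-(m-1)t^{p-1}\big). \tag{5}$$
In that case $p^*\le p$, by Lemma A.1. Some examples follow.

| $m$ | $\chi$ | $t$ | Bound from Eq. (5) |
|---|---|---|---|
| 4 | 1 | 0.73 | $p^*\le12$ |
| 10 | 1 | 0.30 | $p^*\le4$ |
| 3 | 1000 | 0.53 | $p^*\le2.2$ |

For $m=3$ and any $p>2$, choose $t$ with $1/2<t<2^{-1/(p-1)}$. Then Eq. (5) holds for large $\chi$, so $p^*\to2$ as $\chi\to\infty$.

### 3.3 Products Crossed with Time

In a *cross-temporal* system the cells are the (SKU, day) pairs with positive demand. The product hierarchy has levels $0,\dots,D_1$ and the temporal hierarchy has levels $0,\dots,D_2$, with level 0 the finest. There is a table of weight $c_{ij}$ for each pair of levels. We take the worst case over all such systems.

If $D_2\le1$, the aggregate tables form at most two hierarchies, $\{(i,0):i\ge1\}$ and $\{(i,1):i\ge0\}$. Theorem 3.2 then gives a size-independent guarantee for all weights, and likewise if $D_1\le1$. With three levels in each direction this is no longer true.

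**Theorem 3.3.** *Let $D_1,D_2\ge2$. Then $F(\varepsilon)$ is at least its value for the three-leaf star with weights*
$$c_0=c_{00}+c_{10}+c_{01},\qquad c_1=\sum_{i\ge2}c_{i0},\qquad c_2=c_{11},\qquad c_3=\sum_{j\ge2}c_{0j}.$$

Consider $c_{ij}=M^{i+j}$, the cross-temporal analogue of the weightings in [17].

- For small $M$ (bottom-heavy), cover the aggregate tables by $D_2+1$ hierarchies. Then $\Psi<1$, and a size-independent guarantee holds.
- For $M>1+\sqrt2$ (top-heavy), the star in Theorem 3.3 has $c_h\ge M^2>1+2M=c_0$. Then $F(\varepsilon)$ is at least a power of $\varepsilon$, and the exponent tends to 2 as $M\to\infty$.

Top-heavy weights have a nonnegative limit on one tree [17]. On a product of two trees they approach the worst exponent that share weights allow.

## 4 Discussion and Extensions

### 4.1 Share Weights vs. Percentage Weights

One can also take $W_{nn}=c_j/\hat y_n^{\alpha}$. Ordinary least squares has $\alpha=0$, and the percentage loss in the experiments of [17] corresponds to $\alpha=2$. None of the upper bounds above survives this change.

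**Proposition 4.1.** *Let $\alpha\ne1$ and $J\ge3$. With weights $c_j/\hat y_n^\alpha$, we have $F(\varepsilon)\ge1/2$ for every $\varepsilon>0$, every $\Gamma$ and every $c$.*

The reason is that splitting each item of a table into $s$ equal parts multiplies the effective weight of that table by $s^{\alpha-1}$. Only share weights are unaffected by how finely a table is broken out. The proof is in Appendix D.

### 4.2 What do the bounds leave open?

The upper bounds hold for every dataset with the given links. The lower bounds choose keys and demand adversarially, so a particular dataset may behave much better. We do not determine the $\varepsilon^{o(1)}$ factor in (c) or the logarithmic factor in (b). For cross-temporal systems with $D_1,D_2\ge2$, Theorems 3.2 and 3.3 bound the threshold from both sides, but these bounds do not meet in general.

## 5 Related Work

Least squares adjustment of tables goes back to Deming and Stephan [3] and, for accounting constraints, to work such as Byron's [2]. The possibility of negative outputs is well known in survey calibration [4], where Théberge [14] characterized the existence of weights in prescribed intervals. In forecasting, Wickramasuriya, Turlach and Hyndman [18] give algorithms for nonnegative reconciliation, and Di Fonzo and Girolimetto [5] study setting negative values to zero. The closest work is [17], from which we take the question, the tabular constraints and the weights. We know of no earlier size-independent threshold or sharp rate for negative forecasts in overlapping hierarchies.

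Several of our tools come from other areas. The condition $\sigma>0$ is scaled diagonal dominance of $G$. Ruozzi and Tatikonda [12] show that it characterizes the matrices all of whose graph covers are positive definite, which parallels regime (a). Ghosh, Hastie and Owen [7] obtain size-independent bounds for backfitting with two crossed factors under a random design. Eq. (3) is dissipativity in a weighted $\ell^p$ norm; see Lumer and Phillips [9] and Proskurnikov, Davydov and Bullo [11]. The idea of attaining a critical exponent by repeating a pattern across scales is that of the staircase laminates of Faraco [6] and Astala, Faraco and Székelyhidi [1]. Gluing marginals along a tree is classical [16], and the encoding in the proof of Theorem 3.3 is additive secret sharing.

# Appendix

## A Proofs of the upper bounds

We use the following notation in all the appendices:

- $r_n=y_n^*/\hat y_n-1$ is the relative adjustment of item $n$;
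- $\Delta_n=y_n^*/\mu_n-1$ is its relative error after reconciliation;
- $\mathbf 1_e$ is the unit vector of link $e$;
- $\|u\|_{p,a}=(\sum_ea_e|u_e|^p)^{1/p}$;
- $C$ is a constant that may change from line to line and never depends on $\varepsilon$ or on the instance.

A coherent vector with entries $\hat y_n(1+r_n)$ is the least squares solution if and only if the vector $(c_jr_n)$ is orthogonal to every coherent vector. Equivalently, there are multipliers $\lambda_{e,k}$ with
$$r_n=-\frac1{c_j}\sum_{e\ni j}B_{ej}\,\lambda_{e,\kappa_e(n)}\qquad(n\in\mathcal I_j). \tag{6}$$

### A.1 Regimes (a) and (d)

**Proof of Theorem 3.1.** Let $U_e=\max_k|\lambda_{e,k}|$. Fix a row $(e,k)$, and let $\bar r$ and $\bar r'$ be the $\hat y$-weighted means of $r$ on its two sides. The constraint $Y(1+\bar r)=Y'(1+\bar r')$ rearranges to
$$\bar r'-\bar r=\frac{Y-Y'}{Y+Y'}\,(2+\bar r+\bar r').$$
By Eq. (6), the left side differs from $G_{ee}\lambda_{e,k}$ by at most $\sum_{f\ne e}|G_{ef}|U_f$. Maximizing over $k$ gives
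$$HU\le2\delta(1+\|r\|_\infty)\mathbf 1 .$$
A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse, so we may multiply by $H^{-1}$. Hence
$$\|r\|_\infty\le\max_j\frac1{c_j}\sum_{e\ni j}U_e\le\Lambda\delta(1+\|r\|_\infty).\qquad\square$$

This proves Theorem 2.1(a) for $F$, $F_0$ and $F_1$.

For (d), both $y^*$ and $y^+$ are projections of $\hat y$ onto convex sets containing $\mu$. Both are therefore within $\|\hat y-\mu\|_W=O(\varepsilon)$ of $\mu$. An item with a nonpositive reconciled value contributes at least $2c_j\mu_n/3$ to the squared distance. So $F$, $F_0$ and $F_1$ are $O(\varepsilon^2)$ for every $\Gamma$.

### A.2 Regimes (b) and (c)

In this subsection $\Gamma$ is a tree and $\gamma_0>0$ is the least eigenvalue of $G$.

We use the Stein–Weiss theorem [13] in the following form. If $T$ is a square matrix, $D$ is positive diagonal, $2<p\le\infty$, $0\le\theta\le1$ and $1/q=(1-\theta)/2+\theta/p$, then
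$$\|D^\theta TD^{-\theta}\|_{q\to q}\le\|T\|_{2\to2}^{1-\theta}\,\|DTD^{-1}\|_{p\to p}^{\theta}.$$
For a real matrix these norms are the same over $\mathbb R$ and over $\mathbb C$.

**Lemma A.1.**

1. *If $\Phi_{p,a}\ge0$ on $\mathbb R^E$ for some $p>2$ and some nonzero $a\ge0$, then $G$ is $q$-stable for all $2\le q<p$.*
2. *If $\sigma=0$, $q\ge2$ and $a_e=d_e^{2-q}$, then $\Phi_{q,a}(u)\ge(2\gamma_0/q)\|u\|_{q,a}^q$.*

*Proof.* (1) First we show that $a>0$. Otherwise, irreducibility gives links $e,f$ with $a_e>0=a_f$ and $G_{ef}\ne0$. Then $\Phi_{p,a}(\mathbf 1_e+s\mathbf 1_f)=a_e(G_{ee}+sG_{ef})$ is negative for some $s$.

Along $u(t)=\exp(-tG)u$ we have
$$\frac{d}{dt}\|u(t)\|_{p,a}^p=-p\,\Phi_{p,a}(u(t)). \tag{7}$$
So $\|D\exp(-tG)D^{-1}\|_{p\to p}\le1$ for $D=\operatorname{diag}(a_e^{1/p})$ and $t\ge0$. Also $\|\exp(-tG)\|_{2\to2}=\exp(-\gamma_0t)$. Interpolating, with $a'_e=D_{ee}^{\theta q}$, gives
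$$\|u(t)\|_{q,a'}\le\exp(-(1-\theta)\gamma_0t)\,\|u\|_{q,a'}.$$
Differentiating at $t=0$ and using Eq. (7) for $(q,a')$ gives $\Phi_{q,a'}(u)\ge(1-\theta)\gamma_0\|u\|^q_{q,a'}$. Here $\theta<1$ because $q<p$.

(2) Take $D=\operatorname{diag}(1/d_e)$. Since $Hd=0$, each diagonal entry of $DGD^{-1}$ equals the sum of the absolute values of the other entries in its row. Thus $\|I-tDGD^{-1}\|_{\infty\to\infty}\le1$ for small $t>0$, and so $\|D\exp(-tG)D^{-1}\|_{\infty\to\infty}\le1$ for all $t\ge0$. Interpolate as before, with $p=\infty$ and $\theta=1-2/q$. $\square$

Given an instance, we draw one random item $n_j$ from each table. Draw the item of a root table from $\mu$. Then move outward along the tree, drawing each item from $\mu$ conditioned on its key matching that of its parent's item. Because $\mu$ is coherent, each $n_j$ has law $\mu$ on $\mathcal I_j$. The two ends of each link $e$ have a common random key $k_e$.

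**Lemma A.2.** *Suppose $\Phi_{p,a}(u)\ge\gamma\|u\|_{p,a}^p$ for all $u$, where $0<\gamma\le1$ and $1/K\le a_e^{1/p}\le K$. There is a constant $C$, depending only on $\Gamma$, $c$ and $K$, such that every $\varepsilon$-instance with $C\varepsilon\le\gamma$ satisfies*
$$\Big(\sum_n\mu_n|\Delta_n|^p\Big)^{1/p}\le C\varepsilon/\gamma .$$

*Proof.* Put $u_e=\lambda_{e,k_e}$ and $\varepsilon_n=\hat y_n/\mu_n-1$. Then $r_{n_j}=-(B^\top u)_j/c_j$ and $y_n^*/\mu_n=1+r_n+\varepsilon_n(1+r_n)$. The rows of $B$ sum to zero, so coherence of $y^*$ says
$$\mathbb E[(Gu)_e\mid k_e]=\mathbb E[\xi_e\mid k_e],\qquad\text{where }\ \xi_e=\sum_jB_{ej}\,\varepsilon_{n_j}(1+r_{n_j}).$$
Multiply by $a_eu_e^{\langle p-1\rangle}$, which is a function of $k_e$. Take expectations and sum over $e$. By Hölder's inequality,
$$\gamma\,\mathbb E\|u\|_{p,a}^p\le\mathbb E\,\Phi_{p,a}(u)\le\mathbb E\big[\|\xi\|_{p,a}\|u\|_{p,a}^{p-1}\big].$$

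We have $\|\xi\|_{p,a}\le C_1\varepsilon(1+\|u\|_{p,a})$, with $C_1$ independent of $p$. Therefore $X=(\mathbb E\|u\|_{p,a}^p)^{1/p}$ satisfies $\gamma X\le C_1\varepsilon(1+X)$. If $2C_1\varepsilon\le\gamma$, then $X\le2C_1\varepsilon/\gamma$. The claim follows from $|\Delta_{n_j}|\le\varepsilon+2|r_{n_j}|$. $\square$

**Lemma A.3.** *In every instance and for every $p\ge2$, the three quantities whose suprema define $F$, $F_0$ and $F_1$ are at most $C\,2^p\sum_n\mu_n|\Delta_n|^p$, with $C$ independent of $p$.*

*Proof.* Let $\mathcal T=\sum_{n:\,|\Delta_n|\ge1/2}\mu_n\Delta_n^2$. Then $\mathcal T\le2^p\sum_n\mu_n|\Delta_n|^p$, and the demand with $y_n^*<0$ is at most $\mathcal T$.

Write $x_-=\max(-x,0)$, and define
$$Z=\sum_j\frac{(y^*_{n_j})_-}{\mu_{n_j}},\qquad \zeta_n=\mathbb E[Z\,1\{n_j=n\}]\quad(n\in\mathcal I_j).$$
The vector $\zeta$ is coherent, since both sides of row $(e,k)$ equal $\mathbb E[Z\,1\{k_e=k\}]$. Also $\zeta_n\ge(y_n^*)_-$, so $y^*+\zeta$ is feasible for Eq. (1). By Jensen's inequality,
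$$\sum_{n\in\mathcal I_j}\zeta_n^2/\mu_n\le\mathbb EZ^2\le J\mathcal T .$$
By the Pythagorean theorem, $y^+$ is the feasible point nearest to $y^*$. Hence $\|y^+-y^*\|_W^2\le\|\zeta\|_W^2\le C\mathcal T$.

Finally, if $y_n^+=0$, then $|\Delta_n|\ge1/2$ or $|y_n^+-y_n^*|\ge\mu_n/2$. The items of each kind have total demand at most $C\mathcal T$. $\square$

**Proof of the upper bounds in (b) and (c).** If $2\le p<p^*$, then $G$ is $p$-stable by Lemma A.1(1). Compactness of the unit sphere supplies $\gamma>0$. Lemmas A.2 and A.3 then bound $F$, $F_0$ and $F_1$ by $O(\varepsilon^p)$.

If $\sigma=0$, use Lemma A.1(2). There $\gamma=2\gamma_0/q$, and $K$ is independent of $q$. Choose $q=\gamma_0/(2C\varepsilon)$, with $C$ from Lemma A.2. Then $\sum_n\mu_n|\Delta_n|^q\le4^{-q}$, and Lemma A.3 gives the bound $O(2^{-q})$. $\square$

## B Proofs of the lower bounds

An *$\varepsilon$-witness with floor $\eta$* is an $\varepsilon$-instance in which every item has $\mu_n\ge\eta$ and some item has $y_n^*\le-\hat y_n/2$.

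A witness shows that $F(\varepsilon)\ge\eta$ and $F_1(\varepsilon)\ge\eta\min_jc_j/8$. It also shows that $F_0(\varepsilon)\ge\eta$, because $y^+$ would equal $y^*$ if it had no zero entry. Finally, it shows that $\varepsilon^*(R)\le\varepsilon$ for $R\ge1/\eta$. In the other direction, $F(\varepsilon)<1/R$ implies $\varepsilon^*(R)\ge\varepsilon$.

So Theorem 2.1 and Corollary 2.2 will both follow once we construct witnesses whose floors match the claimed lower bounds.

### B.1 From multipliers to instances

We choose the multipliers first and then build an instance around them.

**Lemma B.1.** *Let $\Omega$ be a finite set. For each $\omega\in\Omega$, let $u(\omega)\in\mathbb R^E$ be a point and let $\nu(\omega)$ be a real mass with $|\nu(\omega)|\ge1$. Put $r_j(\omega)=-(B^\top u(\omega))_j/c_j$. Assume that:*

1. *$\sum_{\omega:\,u_e(\omega)=k}\nu(\omega)\,(Gu(\omega))_e=0$ for every link $e$ and every real $k$;*
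2. *$|r_j(\omega)|\le\varepsilon/3$ for all $j$ whenever $\nu(\omega)<0$;*
3. *$r_j(\omega)\le-2$ for some $j$ and $\omega$.*

*Then there is an $\varepsilon$-witness with floor $1/Z$, where $Z=\sum_\omega|\nu(\omega)|$. Some item in it has $y_n^*\le-\hat y_n$.*

*Proof.* Make every table a copy of $\Omega$, with keys $\kappa_e(\omega)=u_e(\omega)$ and demand $\mu=|\nu|/Z$. In table $j$, set $\hat y=\mu$ where $\nu>0$, and $\hat y=\mu(1-r_j)/(1+r_j)$ where $\nu<0$. By assumption 2 this is an $\varepsilon$-instance.

In both cases $\hat y(1+r_j)=(|\nu|+\nu r_j)/Z$. This vector is coherent by assumption 1, because $Br=-Gu$. It satisfies Eq. (6) with $\lambda_{e,k}=k$, so it is $y^*$. Assumption 3 gives the negative item. $\square$

Fix $\beta\in(0,1)$ and an integer $S\ge1$. Call $v\in\mathbb R^E$ a *grid point* if each $|v_e|$ is either 0 or $d_e\beta^s$ for an integer $0\le s\le S$. Define a vector $g_v(z)$ of monomials by
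$$g_{v,e}(z)=\operatorname{sgn}(v_e)\,(Gv)_e\,z^s\quad\text{if }|v_e|=d_e\beta^s,\qquad g_{v,e}(z)=0\quad\text{if }v_e=0 .$$

**Lemma B.2.** *Let $V$ be a finite set of grid points. For $v\in V$, let $X_v(z)=\sum_{t\ge0}x_{v,t}z^t$ be a formal power series with $1\le x_{v,t}\le b_t$, where $b_t$ is nondecreasing. Suppose that for each $e$, every coefficient of $\sum_vX_v(z)g_{v,e}(z)$ is at most $-G_{ee}d_e$.*

*If the integer $T\ge0$ satisfies $C\beta^T\le\varepsilon$, then there is an $\varepsilon$-witness with floor*
$$\frac{\beta^{T+S}}{C\,(T+S+1)\,b_T},$$
*and some item in it has $y_n^*\le-\hat y_n$. Here $C$ depends only on $\Gamma$, on $|V|$, and on positive upper and lower bounds for the entries of $c$ and $d$.*

*Proof.* Truncate each $X_v$ after degree $T$. Write the coefficient of $z^t$ in the resulting sum $\sum_vX_vg_{v,e}$ as $-G_{ee}d_e\pi_{e,t}$. Truncation does not affect degrees up to $T$, so $\pi_{e,t}\ge1$ for $t\le T$. Also $\pi_{e,t}=0$ for $t>T+S$, and $|\pi_{e,t}|\le Cb_T$ for all $t$.

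Fix a link $e_0=(j,j')$ and put $L=2c_j/d_{e_0}$. Let $\Omega$ index the following list:

- the points $\pm L\beta^tv$, each with mass $\beta^{-t}x_{v,t}$, for $v\in V$ and $0\le t\le T$;
- the points $\pm L\beta^td_e\mathbf 1_e$, each with mass $\beta^{-t}\pi_{e,t}$, for $e\in E$ and $0\le t\le T+S$.

For $t>T$, replace each entry of the second kind by two entries at the same point, with masses $\beta^{-t}(\pi_{e,t}+|\pi_{e,t}|+1)$ and $-\beta^{-t}(|\pi_{e,t}|+1)$. Every mass now has absolute value at least 1.

We check the assumptions of Lemma B.1. For $k=Ld_e\beta^i$, the points of the first kind with $u_e=k$ are $\operatorname{sgn}(v_e)L\beta^tv$, where $|v_e|=d_e\beta^{i-t}$. Each contributes $Lx_{v,t}\operatorname{sgn}(v_e)(Gv)_e$ to the sum in assumption 1. These contributions total $-LG_{ee}d_e\pi_{e,i}$. The entries of the second kind contribute $LG_{ee}d_e\pi_{e,i}$, so the sum vanishes. No other positive keys occur. Negative keys follow by the symmetry $u\mapsto-u$, and at $k=0$ opposite points cancel.

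Negative masses occur only at points of norm at most $C\beta^T$, which gives assumption 2. The point $Ld_{e_0}\mathbf 1_{e_0}$ has $r_j=-2$, which gives assumption 3. Finally, $Z\le C(T+S+1)\beta^{-T-S}b_T$. $\square$

### B.2 Regime (c)

Assume that $\Gamma$ is a tree and $\sigma<0$. We construct the series needed in Lemma B.2 in four steps.

**Step 1: corner points.** Put
$$\tau=1-\frac{|\sigma|}{2\max_e(G_{ee}+|\sigma|)}\in(0,1).$$
For each link $e$, define the *corner point* $v^e$ by $v^e_e=d_e$ and $v_f^e=-\tau\operatorname{sgn}(G_{ef})d_f$ for $f\ne e$. From $Hd=\sigma d$ we get
$$(Gv^e)_e=\big(\sigma+(1-\tau)(G_{ee}-\sigma)\big)d_e\le\sigma d_e/2<0. \tag{8}$$

Let $\psi_q(v)\in\mathbb R^E$ have entries $d_e^{1-q}(Gv)_ev_e^{\langle q-1\rangle}$. Entry $e$ of $\sum_f\psi_q(v^f)$ is $(Gv^e)_e+O(\tau^{q-1})$. So there is $p_1$ such that all entries of this sum are negative for every $q\ge p_1$. For such $q$, we have $\sum_f\Phi_{q,a}(v^f)<0$ for every $a>0$. Hence $p^*\le p_1<\infty$.

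**Step 2: duality.** Fix $p>p^*$, and enlarge $p_1$ so that $p_1\ge p$. From now on constants may depend on $p$.

We claim that for each $q\ge p$, some finite nonnegative combination of vectors $\psi_q(v)$ has all entries negative. If not, the convex cone generated by these vectors misses the open negative orthant. Separation then gives a nonzero $a\ge0$ with $\Phi_{q,a}\ge0$. By Lemma A.1(1) this forces $q\le p^*$, a contradiction.

A strictly negative combination stays negative under small changes of $q$. So finitely many combinations suffice for $q\in[p,p_1]$, each valid on a closed subinterval. Since $\psi_q$ is homogeneous, we may shrink all their points by a common factor so that $|v_e|\le d_e$ for every $e$.

Take $\beta=\tau^{1/N}$ for a large integer $N$, and round every nonzero $|v_e|$ to the form $d_e\beta^s$. By uniform continuity, the combinations remain negative on their subintervals. Let $V$ consist of the rounded points and the corner points. All are grid points for a suitable $S$.

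**Step 3: polynomial coefficients.** For a grid point, $g_v(\beta^{q-1})=\psi_q(v)$. Put $z_0=\beta^{p-1}$. Steps 1 and 2 show that for every $z\in(0,z_0]$, some nonnegative combination of the $g_v(z)$, $v\in V$, has all entries negative. At $z=0$ the sum over the corner points has this property, by Eq. (8).

Each such combination also works in a neighborhood of its $z$. A partition of unity therefore gives continuous nonnegative coefficients that work on all of $[0,z_0]$. Add a small positive constant to them and apply the Weierstrass approximation theorem. We obtain polynomials $\theta_v$ such that
$$\theta_v(z)>0\quad\text{and}\quad P_e(z):=-\sum_v\theta_v(z)g_{v,e}(z)>0\qquad\text{on }[0,z_0],$$
for all $v\in V$ and $e\in E$.

**Step 4: positive series.** Pólya's theorem [8] states that a polynomial $P$ that is positive on $[0,1]$ can, for every sufficiently large $n$, be written as
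$$P(x)=\sum_{i=0}^n\alpha_ix^i(1-x)^{n-i},\qquad\alpha_i\ge0 .$$
The coefficient of $x^t$ in $P(x)/(1-x)^{n+1}$ is then $\sum_i\alpha_i\binom ti$. It lies between $P(0)$ and $C(t+1)^n$.

Apply this with $x=z/z_0$ and one common $n$ to all the $\theta_v$ and $P_e$. For a large constant $K$, set
$$X_v(z)=\frac{K\,\theta_v(z)}{(1-z/z_0)^{n+1}},\qquad\text{so that}\qquad\sum_vX_vg_{v,e}=-\frac{K\,P_e(z)}{(1-z/z_0)^{n+1}}.$$
Since $z_0<1$, these series satisfy the hypotheses of Lemma B.2 with $b_t=C(t+1)^n\beta^{-(p-1)t}$.

The least admissible $T$ has $\beta^T=\Theta(\varepsilon)$. We obtain an $\varepsilon$-witness with floor
$$\frac{\varepsilon^p}{C\log^{n+1}(1/\varepsilon)}.$$
Since $p>p^*$ was arbitrary, this completes the proof of (c). $\square$

### B.3 Regime (b)

Let $\bar c=\sum_jc_j$. For coherent $y$,
$$\|y-\hat y\|_W^2=y^\top Wy-2\bar c\operatorname{tot}(y)+\text{const}. \tag{9}$$
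So changing $c$ and $\hat y$ while keeping $W$ fixed only rescales $y^*$, in proportion to $\bar c$. We use this to move slightly into regime (c).

Assume that $\Gamma$ is a tree and $\sigma=0$. Multiply the weight of one leaf table by $1+\varepsilon/3$, and mark the new quantities with primes. This lowers one diagonal entry of $H$ by $\Theta(\varepsilon)$ and changes no other entry. Testing with $d$ shows that $\sigma'=-\Theta(\varepsilon)$. Also $d'\to d$ as $\varepsilon\to0$, because $\sigma$ is simple.

Let $V$ be the set of corner points for $c'$. Take $\beta=\tau'=1-\Theta(\varepsilon)$ and $S=1$. By Eq. (8), $\sum_vg_{v,e}(z)$ has constant term at most $-\varepsilon/C$ and linear coefficient at most $C$.

Set $x_{v,t}=b_t=(K/\varepsilon)^{t+1}$. The coefficient of $z^t$ in $\sum_vX_vg_{v,e}$ is then at most $(K/\varepsilon)^t(C-K/C)$. So Lemma B.2 applies for a large constant $K$. With $T=O(\varepsilon^{-1}\log(1/\varepsilon))$, it gives an $(\varepsilon/3)$-witness for $c'$ with floor $\exp(-C\varepsilon^{-1}\log^2(1/\varepsilon))$, in which some $y_n^*\le-\hat y_n$.

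Now restore the weights $c$, and divide the base forecasts of the chosen leaf by $1+\varepsilon/3$. The result is an $\varepsilon$-instance with the same $W$. By Eq. (9), $y^*$ is multiplied by $\bar c/\bar c'\ge1/2$. So this instance is a witness with the same floor. $\square$

### B.4 Regime (d)

Choose a cycle of $\Gamma$ and a table $j_0$ on it. Give every table on the cycle the item set $\mathbb Z_{2L}$, with $L$ large. On the two cycle links at $j_0$, let the keys be the pairs $\{2i,2i+1\}$ and the pairs $\{2i-1,2i\}$, respectively. On the other cycle links, let each item be its own key. Give every remaining table a single item and every remaining link a single key.

A coherent vector then consists of a vector $x$ on table $j_0$, a common vector $x'$ on the other cycle tables, and their common total elsewhere. The only condition is that $x-x'$ be a multiple of $((-1)^\omega)_{\omega\in\mathbb Z_{2L}}$.

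Let $\chi$ be $c_{j_0}$ divided by the total weight of the other cycle tables, and let $\eta=2/(2L-1)$. Before normalization, define:

| | $\omega=0$ | $\omega\ne0$ |
|---|---|---|
| $\mu(\omega)$ | $\eta$ | $1$ |
| $\rho(\omega)$ | $-2$ | $(-1)^\omega\eta$ |
| $x'(\omega)$ | $(1+2\chi)\eta$ | $1$ |
| $x(\omega)$ | $-\eta$ | $1-2(1+\chi)(-1)^\omega\eta$ |

The pair $(x,x')$ defines a coherent vector $y$. Set $r=\rho$ on table $j_0$, $r=-\chi\rho$ on the other cycle tables, and $r=0$ elsewhere. Put $\hat y=y/(1+r)$. Then $\hat y_n/\mu_n=1+O(\eta)$ for every item.

The inner product of $(c_jr_n)$ with any coherent vector is a multiple of $\sum_\omega(-1)^\omega\rho(\omega)$, which is 0. Hence $y=y^*$, and item 0 of table $j_0$ has $y^*=-\hat y$. Choose $L=\lceil C/\varepsilon\rceil$ and normalize the total demand to 1. This gives an $\varepsilon$-witness with floor $\eta/(2L)=\Theta(\varepsilon^2)$. $\square$

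## C Proofs for overlapping hierarchies

### C.1 Proof of Theorem 3.2

The star has $H=\operatorname{diag}(2/c_0+1/c_h)-\mathbf 1\mathbf 1^\top/c_0$. By the Cauchy–Schwarz inequality and its equality case, the least eigenvalue of this matrix has the sign of $1-\Psi$.

**Lower bounds.** Take a witness for the star. In each leaf table, merge the items that share a key, adding their demands and their forecasts. By Eq. (6) these items have the same $r_n$, so the merged solution is still optimal and the merged instance is still a witness. Each leaf is now a partition of the cells.

Use partition $h$, with its forecasts, at every level of hierarchy $h$. The objective is unchanged, so this is a witness for the hierarchies with the same floor.

**Upper bounds.** The hierarchies form a system on a tree made of $m$ paths joined at the finest table. Orient the links outward, and let $u_{h,i}$ belong to the link entering level $i$ of hierarchy $h$. Let $a_h$ be positive coefficients for the star, and put
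$$\gamma_{h,i}=\sum_{i'\ge i}c_{h,i'},\qquad u_{h,i}=\gamma_{h,i}x_{h,i},\qquad a_{h,i}=a_h(c_h/\gamma_{h,i})^{p-2}.$$

Since $G=B\operatorname{diag}(1/c_j)B^\top$, the form $\Phi_{p,a}$ is a sum of one term per table. The finest table contributes the second term of Eq. (4), evaluated at $(u_{h,1})_h$.

Fix $h$ and drop it from the subscripts of $\gamma$ and $x$. Write $\phi_i=x_i^{\langle p-1\rangle}$, and set $\gamma_i=x_i=0$ beyond the last level. Level $i$ contributes $a_hc_h^{p-2}$ times
$$\frac{(\gamma_ix_i-\gamma_{i+1}x_{i+1})(\gamma_i\phi_i-\gamma_{i+1}\phi_{i+1})}{\gamma_i-\gamma_{i+1}}
=\gamma_i|x_i|^p-\gamma_{i+1}|x_{i+1}|^p+\frac{\gamma_i\gamma_{i+1}(x_i-x_{i+1})(\phi_i-\phi_{i+1})}{\gamma_i-\gamma_{i+1}} .$$
The last term is nonnegative and the others telescope. So hierarchy $h$ contributes at least $a_h|u_{h,1}|^p/c_h$. Equality holds only if $x_{h,i}$ is the same at all its levels.

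The form of the tree is therefore at least the form of the star at $(u_{h,1})_h$. The inequality is strict if that vector vanishes while $u\ne0$. Hence the tree is $p$-stable whenever the star is.

The same identity with $p=2$ and $a_h=1$ compares the two forms in Eq. (2). It shows that the tree has $\sigma>0$ if $\Psi<1$, and $\sigma\ge0$ if $\Psi=1$. The upper bounds of Appendix A now apply. $\square$

### C.2 Proof of Theorem 3.3

Take an $\varepsilon$-instance for the star, with its leaf items merged as above. Merging does not change the demand that receives negative forecasts.

We first show that
$$1-\varepsilon\le\operatorname{tot}(y^*)\le1+\varepsilon. \tag{10}$$
By Eq. (9), $\bar c\operatorname{tot}(y^*)$ is the maximum of $2\bar c\operatorname{tot}(y)-y^\top Wy$ over coherent $y$. This maximum is nondecreasing in $\hat y$. When $\hat y=(1\pm\varepsilon)\mu$ we have $y^*=\hat y$, which proves Eq. (10).

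Label the cells $\omega$ and their three keys $k_1,k_2,k_3$ by elements of $\mathbb Z_N$, for a large $N$. Split each cell into $N^3$ equal parts, indexed by $\xi\in\mathbb Z_N^3$. Give the part $(\omega,\xi)$ the labels
$$\begin{aligned}
\text{group}&=(\xi_1,\ \xi_2),&\qquad\text{SKU}&=(\text{group},\ k_3,\ \xi_3+\omega),\\
\text{month}&=(\xi_1+k_2,\ \xi_3),&\qquad\text{day}&=(\text{month},\ k_1,\ \xi_2+\omega).
\end{aligned}$$
Groups and months form level 1 of the two hierarchies. Every higher level has a single class.

After a one-to-one relabeling, the label of an item in each table consists of the information shown below, together with coordinates that are uniformly distributed for every fixed $\omega$.

| Tables | Information about $\omega$ |
|---|---|
| $(0,0)$, $(1,0)$, $(0,1)$ | $\omega$ |
| $(i,0)$ with $i\ge2$ | $k_1$ |
| $(1,1)$ | $k_2$ |
| $(0,j)$ with $j\ge2$ | $k_3$ |
| all others | none |

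Thus each table is an equal subdivision of the star's center, of one of its leaves, or of the total. Subdivide $\mu$, $\hat y$ and $y^*$ accordingly, using $\operatorname{tot}(y^*)$ as the base forecast of the total. By Eq. (10) this is an $\varepsilon$-instance, and the subdivided $y^*$ is coherent.

When there is a finest table, a coherent vector is optimal exactly when, for each cell, the importance-weighted sum of $r_n$ over the items containing that cell is zero. The tables in the last row have $r=0$. The others reproduce the optimality condition of the star with the stated weights. So the subdivided $y^*$ is the least squares solution, and at least as much demand receives a negative forecast as in the star. $\square$

## D A counterexample for every other power

**Proof of Proposition 4.1.** Choose a *middle* table with two neighbors, which we call *side* tables. Give the middle table the items $\mathbb Z_{2L}$, each with demand $1/(2L)$. The items of one side table are the pairs $\{2i,2i+1\}$, and those of the other are the pairs $\{2i-1,2i\}$. These pairs are the keys of the two links. Every other table has one item and every other link has one key.

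Let $f(\omega)=\operatorname{dist}(\omega,0)-L/2$, with distance measured around $\mathbb Z_{2L}$. Then $\sum_\omega f(\omega)=0$. Let $\bar y$ be the coherent vector whose middle entries are
$$\bar y(\omega)=\frac1{2L}+(-1)^\omega\,\frac{\varepsilon f(\omega)}L .$$
Its side entries are $(1\pm\varepsilon)/L$. Set $\hat y=\mu$ on the middle table and $\hat y=\bar y$ elsewhere. This is an $\varepsilon$-instance.

Splitting every item of a table into $s$ equal parts with the same keys preserves accuracy. By uniqueness, the solution is equal across the parts. So the only effect of splitting is to multiply that table's loss by $s^{\alpha-1}$. Split the side tables if $\alpha>1$, and the middle table if $\alpha<1$. In both cases the ratio of side weights to middle weights tends to infinity with $s$.

The loss of $y^*$ is at most that of $\bar y$, which comes from the middle table alone. Hence $y^*$, with the parts added back together, stays bounded as $s\to\infty$. Every limit point agrees with $\bar y$ on the side tables and is no farther than $\bar y$ from $\mu$ on the middle table.

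Such a limit point has middle entries $\bar y(\omega)+t(-1)^\omega$ for some $t$. Since $\sum f=0$, its squared Euclidean distance from $\mu$ on the middle table exceeds that of $\bar y$ by $2Lt^2$. So $t=0$, and $y^*\to\bar y$.

Finally, $\bar y(\omega)<0$ whenever $(-1)^\omega f(\omega)<-1/(2\varepsilon)$. This holds for $L-O(1/\varepsilon)$ of the $2L$ middle items. Letting $s\to\infty$ and then $L\to\infty$ gives $F(\varepsilon)\ge1/2$. $\square$
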